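# Is a Root-n Posterior on a Hilbert Space Close to Any Gaussian? A Sharp Spectral Threshold for the Laplace Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin SPDE approach to nonparametric Bayesian inference gives root-$n$ contraction in Hilbert norm when the Fisher information is comparable to the prior precision. In that regime the posterior is singular with respect to the prior, and we ask whether any Gaussian measure can approximate it. Let $\mu_1\ge\mu_2\ge\cdots$ be the prior eigenvalues, and suppose the Langevin drift has a Lipschitz derivative. We prove that the Laplace approximation has Kullback–Leibler error $O(n^{-1}\sum_k k\mu_k)$, and that this order is attained even by the best Gaussian approximation. If $\sum_k k\mu_k=\infty$, there is a smooth log-concave location model whose posterior is, for every $n$, almost surely singular with respect to every Gaussian measure. The Brownian motion prior is critical and falls on the singular side. We also find the exact threshold for any concave modulus of continuity of the derivative.

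## 1 Introduction

Much of Bayesian computation rests on the expectation that a concentrated posterior is nearly Gaussian. In fixed dimension this is the content of Laplace's method and of the Bernstein–von Mises theorem. In function spaces, Freedman [9] showed that the prior need not wash out. One therefore keeps the prior in the approximation and uses the Gaussian obtained by linearising at the posterior mode.

Alberola Boloix and Casado Telletxea [2], extending Mou et al. [21], study the posterior through a preconditioned Langevin equation on a Hilbert space. They obtain root-$n$ contraction under a concavity condition (C.1), and a Laplace approximation under a Feldman–Hájek condition (F-H.1). Let $\lambda_k$ and $\mu_k$ be the eigenvalues of the Fisher information and of the prior covariance in a common basis. The first condition forces $\inf_k\lambda_k\mu_k>0$, while the second forces $\lambda_k\mu_k\to0$. So the two results never apply to the same infinite-dimensional model.

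This raises a question. *In the regime where the SPDE method gives root-$n$ contraction, is the posterior close to a Gaussian measure, or even absolutely continuous with respect to one?*

### 1.1 Contributions and structure of the paper

Contraction is governed by $\sum_k\mu_k$. We show that Gaussian approximation is governed by
$$\sum_k\omega\big(\sqrt{k\mu_k}\big)^2,$$
where $\omega$ is the modulus of continuity of the derivative of the drift. If the series converges, the Laplace approximation is equivalent to the posterior and converges to it in relative entropy. If it diverges, there are models in which every Gaussian measure is singular with respect to the posterior. For Lipschitz $\omega$, our upper and lower bounds agree up to constants.

Section 2 describes the models. Section 3 identifies the posterior and shows that it contracts, although it is singular with respect to the prior. Section 4 contains the main results, and Section 5 applies them to polynomial spectra. Proofs are in Appendix A, and auxiliary results are in Appendix B.

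### 1.2 Related work

In dimension $d$, non-asymptotic Laplace bounds first required $d^3\ll n$ [8, 13], or the same condition on an effective dimension [23]. The condition $d^2\ll n$ was obtained in [15, 17], and Katsevich [17] showed that it is necessary for the Laplace approximation in general. Expansions beyond that range are given in [18].

The closest result is that of Katsevich and Spokoiny [19]. It unifies the earlier bounds by optimising over one weight matrix, and it can be dimension-free. Section 5 shows that no choice of that matrix gives our rate. For a Brownian prior truncated at $d$ modes, their general bound needs $d\ll n^{3/2}$ on our class, whereas the true condition is $\log d\ll n$. Their smoothness hypotheses are local, however, and ours are global.

On function spaces, Gaudlitz and Wang [10] prove root-$n$ Laplace approximations in Wasserstein distance for differential observation operators. Weak Gaussian limits under mesh refinement are obtained in [16]. Such metrics cannot detect the singularity studied here. The Langevin samplers of [12], the algorithms of [6] and the variational method of [22] all start from a density with respect to a Gaussian measure. That a posterior can fail to have a density with respect to its prior is known for linear problems [1].

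We borrow several ideas. Bounding the Laplace error by a logarithmic Sobolev inequality appears in [2, 8, 15]. Our telescoping over spectral shells adapts Meyer's linearisation formula [20], run from high to low frequencies. Polynomial statistics are used to prove singularity with respect to a specified Gaussian in [4, 11]. The random tensor in Lemma B.2 is the Kahane–Salem–Zygmund construction [14].

## 2 Background

### 2.1 Bayesian inference with a preconditioned score

Let $\mathcal H$ be a separable Hilbert space, of finite or infinite dimension. The prior is $\mathcal N(0,Q)$, where $Qe_k=\mu_ke_k$ in an orthonormal basis, $\mu_1\ge\mu_2\ge\cdots>0$ and $\operatorname{tr}Q<\infty$. Let $P_d$ be the projection onto $\mathcal H_d=\operatorname{span}(e_1,\dots,e_d)$. The Cameron–Martin space $\mathcal H_Q$ has norm $\|Q^{-1/2}\cdot\|$.

We observe $X_1,\dots,X_n$ i.i.d. from $\mathbb P_{\theta^*}$, where $(\mathbb P_\theta)_{\theta\in\mathcal H}$ is a probability kernel on a standard Borel space. We do not assume that the model is dominated. We assume only that there is a measurable $\mathcal H$-valued function $s$ such that
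$$\frac{d\mathbb P_{\theta+h}}{d\mathbb P_\theta}(x)=\exp\Big(-\int_0^1\langle s(x,\theta+\lambda h),Q^{-1}h\rangle\,d\lambda\Big),\qquad \theta\in\mathcal H,\ h\in\bigcup_d\mathcal H_d. \tag{1}$$
Formally, $s$ is $-Q$ times the gradient of the log-likelihood.

Throughout, $\omega$ is a continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$. Let $C$ be a positive trace-class operator, with eigenvalues $c_1\ge c_2\ge\cdots>0$ in the basis $(e_k)$. A Fréchet differentiable map $B:\mathcal H\to\mathcal H$ is *admissible* for $C$ if the following hold for all $\theta,\theta',h$.

**(S.1)** *(Lipschitz gradient field).* The operator $DB(\theta)C$ is self-adjoint, and $\|DB(\theta)\|_{\rm op}\le L$.

**(S.2)** *(Strong monotonicity).* $\langle DB(\theta)h,h\rangle\ge m\|h\|^2$, where $m>0$.

**(S.3)** *(Smoothness).* $\|DB(\theta)-DB(\theta')\|_{\rm op}\le\omega(\|\theta-\theta'\|)$.

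Let $\mathcal M(m,L,\omega)$ be the class of models for which $s(x,\cdot)$ is admissible for $Q$, for every $x$.

Conditions (S.1) and (S.2) are observation-wise versions of (A), (B) and (C.1) in [2]. Condition (S.3) measures the Hessian of the log-likelihood after multiplication by $Q$, as (S.1) does. This is a weaker norm than that of (BvM.1) in [2], which multiplies by $Q^{1/2}$. The Hessian need not commute with $Q$.

The simplest example is $X=\theta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,Q)$, where $s(x,\theta)=\theta-x$. This is a functional version of Zellner's $g$-prior [24].

### 2.2 Infinite-dimensional Langevin equation

For admissible $B$ and a $C$-Wiener process $W^C$, the equation
$$d\theta_t=-B(\theta_t)\,dt+\sqrt2\,dW_t^C \tag{2}$$
has a unique invariant law $\Pi$, which has a finite second moment [7, Section 6.3]. By (S.1) and (S.2), $B$ has a unique zero $\hat\theta$. Put $J=DB(\hat\theta)$.

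The *Laplace approximation* $\gamma$ is the invariant law for the linearised field $J(\theta-\hat\theta)$. Since $JC=CJ^*$, the Lyapunov equation gives
$$\gamma=\mathcal N(\hat\theta,J^{-1}C).$$

For a model in $\mathcal M(m,L,\omega)$, the Langevin equation of [2] is (2) with
$$C=\frac Qn,\qquad B(\theta)=\frac\theta n+\frac1n\sum_{i=1}^n s(X_i,\theta). \tag{3}$$
This field is admissible with constants $m+1/n$ and $L+1$. We write $\Pi_n$ and $\gamma_n$ for the corresponding measures. Formally, $\gamma_n$ has the usual covariance $(Q^{-1}+n\widehat H_n)^{-1}$, where $\widehat H_n$ is the observed information.

We write $W_2$ for the Wasserstein distance in the norm of $\mathcal H$, and $d_H^2(\pi,\nu)=\int(\sqrt{d\pi}-\sqrt{d\nu})^2$. Recall that $\mathrm{TV}\le d_H$ and $d_H^2\le D_{KL}$. Constants hidden in $\lesssim$ depend only on $m$ and $L$, unless stated otherwise.

## 3 Posterior contraction without domination

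The measure $\Pi_n$ is defined for every sample. We first check that it is the posterior.

**Proposition 3.1.** *Consider a model in $\mathcal M(m,L,\omega)$.*

1. *$\Pi_n$ is a version of the conditional law of $\theta$ given the data. For every sample, it is the $W_2$-limit of the ordinary posteriors for the truncated priors $\mathcal N(0,P_dQ)$.*
2. *$\mathbb E_{\theta^*}\int\|\theta-\theta^*\|^2\,d\Pi_n\lesssim \operatorname{tr}Q/n+\|\theta^*\|^2/n^2$.*
3. *For every sample, $W_2(\Pi_n,\gamma_n)\lesssim r\,\omega(r)$, where $r=\sqrt{\operatorname{tr}Q/n}$.*
4. *If $\dim\mathcal H=\infty$, then $\Pi_n$ is singular with respect to the prior, for every sample.*

Thus the posterior always contracts at the parametric rate, and $\sqrt n\,W_2(\Pi_n,\gamma_n)\to0$, whatever the spectrum. By part 4, the two measures cannot be compared through their densities with respect to the prior.

## 4 Laplace-type approximation

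Define
$$\mathcal E(C)=\sum_k\omega\big(\sqrt{kc_k}\big)^2 .$$

### 4.1 Upper bound

**Theorem 4.1 (Finite-sample Laplace approximation).** *For every $C$ and every admissible $B$,*
$$D_{KL}(\Pi\|\gamma)+D_{KL}(\gamma\|\Pi)\lesssim\mathcal E(C).$$
*In particular, for every model in $\mathcal M(m,L,\omega)$, every $n$ and every sample,*
$$D_{KL}(\Pi_n\|\gamma_n)+D_{KL}(\gamma_n\|\Pi_n)\lesssim\sum_k\omega\Big(\sqrt{k\mu_k/n}\Big)^2 .$$

The proof uses (S.3) only with $\theta'=\hat\theta$. For $C=I_d/n$ and $\omega(r)=Ar$, the bound is the familiar $A^2d^2/n$.

### 4.2 Lower bound against all Gaussian measures

**Theorem 4.2.** *Let $Q$ be arbitrary and let $\omega\le1$. There is a location model $X=\theta+\varepsilon$ in $\mathcal M(\frac12,\frac32,\omega)$, with log-concave noise not depending on $n$, that has the following properties.*

1. *If $\|\theta^*\|_{\mathcal H_Q}\le1$, then for each $n$, with probability at least $0.95$,*
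$$\inf_{\nu\ \mathrm{Gaussian}}d_H^2(\Pi_n,\nu)\gtrsim\min\{1,\mathcal E(Q)/n\}.$$
2. *If $\mathcal E(Q)=\infty$ and $\theta^*\in\mathcal H_Q$, then almost surely, for every $n$, $\Pi_n$ is singular with respect to every Gaussian measure on $\mathcal H$.*

*If $\sum_kk\mu_k=\infty$, the conclusion of part 2 also holds for a location model in which $s(x,\cdot)$ satisfies (S.1) and (S.2) and has uniformly bounded derivatives of every order $\ge1$.*

The Gaussian measures here may be degenerate and may depend on the data. Taking $n=1$ shows that the first bound of Theorem 4.1 is sharp up to constants for every $C$ and $\omega\le 1$ with $\mathcal E(C)\le1$.

### 4.3 The dichotomy

If $\mathcal E(Q)<\infty$, dominated convergence gives $\mathcal E(Q/n)\to0$. Also $k\mu_k\le\operatorname{tr}Q$ and $k\mu_k\to0$, so replacing $\omega$ by $\min(\omega,1)$ does not affect convergence of the series. The two theorems therefore give the answer to our question.

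**Corollary 4.3.** *Let $m\le\frac12$ and $L\ge\frac32$.*

1. *If $\mathcal E(Q)<\infty$, then in every model of $\mathcal M(m,L,\omega)$ the measures $\Pi_n$ and $\gamma_n$ are equivalent. Both relative entropies tend to zero, uniformly in the sample.*
2. *If $\mathcal E(Q)=\infty$, then in some model of $\mathcal M(m,L,\omega)$, for every $\theta^*\in\mathcal H_Q$, the posterior is almost surely singular with respect to every Gaussian measure, for all $n$.*
3. *Let $\omega(r)=Ar$ with $A^2\operatorname{tr}Q\le1$. The worst-case squared Hellinger error over $\mathcal M(m,L,\omega)$ is of order*
$$\min\Big\{1,\ \frac{A^2}{n}\sum_kk\mu_k\Big\},$$
*both for the Laplace approximation and for the best Gaussian approximation.*

In part 3, the upper bound holds for every sample. The lower bound holds with probability at least $0.95$, as in Theorem 4.2.

## 5 Example: Polynomially decaying spectra

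Let $\mu_k\asymp k^{-\alpha}$ with $\alpha>1$, and let $\omega(r)=Ar^\beta$ with $0<\beta\le1$. Then
$$\mathcal E(Q)<\infty\iff\beta(\alpha-1)>1 .$$
A Matérn prior of smoothness $\nu$ on the $D$-dimensional torus has $\alpha=1+2\nu/D$, so the criterion is $\beta\nu>D/2$. Brownian motion has $\alpha=2$, and it fails the criterion even for infinitely smooth scores.

The threshold is also visible in dominated, finite-dimensional models. Take $\beta=1$ and keep the first $d\ge2$ modes. Up to constants depending on $A$ and on the prior, and truncated at 1, the worst-case errors are as follows.

| Decay | Squared Hellinger error | Gaussian approximation holds over the class iff |
|---|---|---|
| $\alpha>2$ | $1/n$ | $n\to\infty$ |
| $\alpha=2$ | $(\log d)/n$ | $\log d=o(n)$ |
| $1<\alpha<2$ | $d^{2-\alpha}/n$ | $d=o(n^{1/(2-\alpha)})$ |

We now compare with [19, (1.1)]. For a density proportional to $e^{-f}$, that result bounds the total variation error by $\tau_3(\mathbb D)\,\mathrm p(\mathbb D)$. Here $\mathbb D$ is a positive matrix with $\|\nabla^2f(\hat\theta)^{-1/2}\mathbb D\|_{\rm op}=1$. The factor $\tau_3(\mathbb D)$ bounds $\nabla^3f$ near $\hat\theta$ in the norm $\|\mathbb D\cdot\|$, and $\mathrm p(\mathbb D)=\operatorname{tr}(\nabla^2f(\hat\theta)^{-1}\mathbb D^2)$.

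Take $f(\theta)=\sum_{k\le d}g(\theta_k)/c_k$ with $c_k=\mu_k/n$. Let $g'(0)=0$, $g''(0)=g'''(0)=1$, $\frac12\le g''\le\frac32$, and let $g'''$ be bounded. The field $C\nabla f$ is admissible with Lipschitz $\omega$.

Put $\delta_k=\sqrt{c_k}\,\|\mathbb De_k\|\le1$. Then $\mathrm p=\sum_k\delta_k^2$, and $\tau_3\ge\sqrt{c_k}/\delta_k^3$ for every $k$. Hence, for every $\mathbb D$,
$$\tau_3\,\mathrm p\ \ge\ \tau_3^{1/3}\sum_{k\le d}c_k^{1/3}\ \ge\ \mu_1^{1/6}\,n^{-1/2}\sum_{k\le d}\mu_k^{1/3}.$$
This diverges with $d$ for $2<\alpha\le3$, where our bound is dimension-free. For $\alpha=2$ it is of order $d^{1/3}/\sqrt n$, whereas Theorem 4.1 gives $\sqrt{(\log d)/n}$.

## 6 Conclusions and future work

In the root-$n$ regime of the SPDE method, the prior is never a reference measure for an infinite-dimensional posterior. The series $\mathcal E(Q)$ decides whether a Gaussian reference measure is guaranteed to exist. When it converges, the Laplace approximation is one. When it diverges, there are models in which Gaussian variational inference has infinite objective at every candidate.

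Our lower bounds are worst-case statements, and particular models can be better behaved. For non-Lipschitz $\omega$ the threshold is exact, but our two bounds differ in their dependence on $n$. We also do not treat compact information operators, for which (S.2) fails for the score.

## Appendix A: Proofs

### Galerkin approximation

**Lemma A.1.** *Let $B$ be admissible and let $\tau\in\mathcal H_d^\perp$. The field $y\mapsto C^{-1}P_dB(y+\tau)$ on $\mathcal H_d$ is the gradient of a function $U_{d,\tau}$ with*
$$mC^{-1}\preceq\nabla^2U_{d,\tau}\preceq LC^{-1}.$$
*Let $\Pi^{d,\tau}$ be the law of $Y+\tau$, where $Y$ has density proportional to $e^{-U_{d,\tau}}$. Then*
$$W_2^2(\Pi^{d,\tau},\Pi)\le(1+L^2/m^2)\int\|(I-P_d)\theta-\tau\|^2\,d\Pi .$$
*In particular, $\Pi^{d,\tau_d}\to\Pi$ whenever $d\to\infty$ and $\tau_d\to0$.*

*Proof.* The Jacobian $C^{-1}P_d\,DB\,P_d$ is symmetric by (S.1), so the field is a gradient. The symmetric matrix $C^{1/2}\nabla^2U_{d,\tau}C^{1/2}$ is similar to $P_d\,DB\,P_d$. The real eigenvalues of the latter lie in $[m,L]$ by (S.1) and (S.2).

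The law of $Y$ is invariant for $dY_t=-P_dB(Y_t+\tau)\,dt+\sqrt2\,P_d\,dW^C_t$. Run this equation and (2) from their invariant laws, with the same noise. Then $D_t=P_d\theta_t-Y_t$ satisfies
$$\tfrac12\tfrac{d}{dt}\|D_t\|^2\le-m\|D_t\|^2+L\|D_t\|\,\|(I-P_d)\theta_t-\tau\| .$$
Young's and Gronwall's inequalities give
$$\limsup_{t\to\infty}\mathbb E\|D_t\|^2\le(L/m)^2\int\|(I-P_d)\theta-\tau\|^2\,d\Pi.$$
Adding the orthogonal component proves the bound. ∎

Itô's formula in stationarity, together with (S.2), also gives
$$\int\|\theta-\hat\theta\|^2\,d\Pi\le\operatorname{tr}C/m. \tag{4}$$

### Proof of Proposition 3.1

*Part 1.* Let $\theta$ be drawn from the prior and put $\tau=(I-P_d)\theta$. Given $\tau$, the model is finite-dimensional and dominated by $\mathbb P_\tau$. By (1) and Bayes' formula, the law of $\theta$ given $(X_1,\dots,X_n,\tau)$ is $\Pi^{d,\tau}$.

For bounded Lipschitz $f$, Lemma A.1 gives $\Pi^{d,(I-P_d)\theta}(f)\to\Pi_n(f)$ pointwise. Conditioning on the data and using dominated convergence gives $\mathbb E[f(\theta)\mid X_1,\dots,X_n]=\Pi_n(f)$. The posterior for the truncated prior is $\Pi^{d,0}$, which converges to $\Pi_n$.

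*Part 2.* Put $s_k=\langle s(X,\theta^*),e_k\rangle$. Take $h=-\lambda\mu_ke_k$ in (1), use (S.1), and integrate against $\mathbb P_{\theta^*}$. This gives $\mathbb Ee^{\lambda s_k}\le e^{L\mu_k\lambda^2/2}$ for all real $\lambda$. Thus $\mathbb Es_k=0$ and $\mathbb Es_k^2\le L\mu_k$, so
$$\mathbb E\|B(\theta^*)\|^2\le\|\theta^*\|^2/n^2+L\operatorname{tr}Q/n.$$
Now use $\|\hat\theta-\theta^*\|\le\|B(\theta^*)\|/m$ and (4).

*Part 3.* By (S.3), $\|B(\hat\theta+z)-Jz\|\le\|z\|\,\omega(\|z\|)$. Couple (2) with its linearisation as in Lemma A.1. This gives
$$W_2^2(\Pi_n,\gamma_n)\le m^{-2}\,\mathbb E\big[\|Z\|^2\omega(\|Z\|)^2\big],\qquad Z\sim\mathcal N(0,J^{-1}C).$$
By concavity,
$$\omega(z)^2\le2\,\omega(r)^2(1+z^2/r^2)\qquad(z\ge0,\ r>0). \tag{5}$$
By (4) applied to the linear field, $\mathbb E\|Z\|^2\le r^2/m$. Also $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, and the claim follows.

*Part 4.* Let $b=1/(1+nm)<1$. The Poincaré inequality (12) for $\Pi^{d,0}$ passes to the limit and gives
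$$\operatorname{Var}_{\Pi_n}f\le b\,\mathbb E_{\Pi_n}\|Q^{1/2}\nabla f\|^2.$$
This holds first for smooth bounded cylindrical functions with bounded gradient, and then for cylindrical polynomials by truncation.

Let $\bar\theta$ be the posterior mean and put $Z_d=d^{-1}\sum_{k\le d}(\theta_k-\bar\theta_k)^2/\mu_k$. Under $\Pi_n$, it has mean at most $b$ and variance at most $4/d$. Under the prior, it has mean $1+a_d$ and variance $(2+4a_d)/d$, for some $a_d\ge0$. By Chebyshev's inequality, the event $\{Z_d\le(1+b)/2\}$ has posterior probability tending to 1 and prior probability tending to 0. ∎

### Spectral shells

For $j\ge0$, put
$$t_j=4^{-j}c_1,\qquad S_j=\{k:t_j/4<c_k\le t_j\},\qquad N_j=|S_j|,\qquad r_j^2=\sum_{i\ge j}N_it_i .$$
Let $\phi(z)=\omega(\sqrt z)^2$. Then $\phi$ is nondecreasing and $\phi(z)/z$ is nonincreasing. Hence $\phi$ is countably subadditive, and $\phi(Kz)\le K\phi(z)$ for $K\ge1$.

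**Lemma A.2.** *We have*
$$\mathcal E(C)\le4\sum_jN_j\phi(r_j^2)\le16\sum_jN_j\phi(N_jt_j)\le256\,\mathcal E(C).$$

*Proof.* If $\lceil k/2\rceil\in S_j$, then $kc_k\le2\sum_{l\ge\lceil k/2\rceil}c_l\le2r_j^2$. Each index equals $\lceil k/2\rceil$ for at most two values of $k$. This gives the first inequality.

For the second, fix $j$. The indices $i\ge j$ with $N_i<2^{i-j}N_j$ contribute at most $2N_jt_j$ to $r_j^2$. The other indices satisfy $N_j\le2^{j-i}N_i$. By subadditivity,
$$N_j\phi(r_j^2)\le2N_j\phi(N_jt_j)+\sum_{i\ge j}2^{j-i}N_i\phi(N_it_i).$$
Now sum over $j$.

For the third, the last $\lceil N_j/2\rceil$ indices $k$ of $S_j$ satisfy $kc_k\ge N_jt_j/8$. Hence $N_j\phi(N_jt_j)\le16\sum_{k\in S_j}\phi(kc_k)$. ∎

### Proof of Theorem 4.1

Fix $d$ and take $\tau=(I-P_d)\hat\theta$. On $\mathcal H_d$, define
$$U(x)=U_{d,\tau}(P_d\hat\theta+x),\qquad R(x)=\nabla U(x)-\nabla^2U(0)x,\qquad M(x)=DR(x).$$
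Then $R(0)=0$ and $M(x)$ is symmetric. By (S.3) and transposition,
$$\|CM(x)\|_{\rm op}=\|M(x)C\|_{\rm op}\le\omega(\|x\|). \tag{6}$$
Let $\pi_d\propto e^{-U}$ and $\nu_d=\mathcal N(0,\nabla^2U(0)^{-1})$, so that $\nabla\log(d\nu_d/d\pi_d)=R$.

**Step 1: a pointwise bound on the remainder.** Let $\Delta_j$ be the projection onto the coordinates in $S_j\cap\{1,\dots,d\}$. Write $x_j=\Delta_jx$ and $x_{\ge j}=\sum_{i\ge j}x_i$. Telescoping gives
$$R(x)=\sum_j\big[R(x_{\ge j})-R(x_{\ge j+1})\big]=\sum_jM_jx_j,\qquad M_j=\int_0^1M(x_{\ge j+1}+\lambda x_j)\,d\lambda .$$
By (6), both $CM_j$ and $M_jC$ have norm at most $\omega_j:=\omega(\|x_{\ge j}\|)$. There are two factorisations,
$$\Delta_iC^{1/2}M_jC^{1/2}\Delta_j=\Delta_iC^{-1/2}(CM_j)C^{1/2}\Delta_j=\Delta_iC^{1/2}(M_jC)C^{-1/2}\Delta_j .$$
They bound the norm of this operator by $2\cdot2^{i-j}\omega_j$ and by $2\cdot2^{j-i}\omega_j$, respectively. Therefore
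$$\|\Delta_iC^{1/2}R(x)\|\le2\sum_j2^{-|i-j|}\,\omega_j\,\|C^{-1/2}x_j\| .$$
Young's convolution inequality yields
$$\|C^{1/2}R(x)\|^2\le36\sum_j\omega(\|x_{\ge j}\|)^2\,\|C^{-1/2}x_j\|^2. \tag{7}$$

**Step 2: the Gaussian expectation.** Let $Z\sim\nu_d$. Its covariance is at most $C/m$, so
$$\mathbb E\|C^{-1/2}Z_j\|^2\le N_j/m,\qquad\mathbb E\|Z_{\ge j}\|^2\le r_j^2/m.$$
Nonnegative quadratic forms $q_1,q_2$ in a centred Gaussian vector satisfy $\mathbb E[q_1q_2]\le3\,\mathbb Eq_1\,\mathbb Eq_2$. Apply (5) with $r=r_j$ to each term of (7), and then use Lemma A.2. This gives
$$\mathcal I:=\mathbb E\|C^{1/2}R(Z)\|^2\le72\Big(\frac1m+\frac3{m^2}\Big)\sum_jN_j\phi(r_j^2)\lesssim\mathcal E(C).$$

**Step 3: both entropies.** The logarithmic Sobolev inequality (13) for $\pi_d$ gives $D_{KL}(\nu_d\|\pi_d)\le\mathcal I/(2m)$. By the transport inequality (14), there is a coupling of $Y\sim\pi_d$ and $Z\sim\nu_d$ with
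$$\mathbb E\|C^{-1/2}(Y-Z)\|^2\le\mathcal I/m^2.$$
Lemma A.1 gives $\|C^{1/2}M(x)C^{1/2}\|_{\rm op}\le L$. Hence
$$\mathbb E\|C^{1/2}R(Y)\|^2\le2(1+L^2/m^2)\,\mathcal I .$$
Inequality (13) for $\nu_d$ now gives $D_{KL}(\pi_d\|\nu_d)\lesssim\mathcal I$.

**Step 4: the limit.** Apply Lemma A.1 to $B$ and to its linearisation. The translates of $\pi_d$ and $\nu_d$ by $\hat\theta$ converge weakly to $\Pi$ and $\gamma$. Relative entropy is jointly lower semicontinuous under weak convergence, so the bounds pass to the limit. ∎

### Proof of Theorem 4.2

All constants in this proof are universal. We use the shells of $Q$ and discard the empty ones. A subscript $j$ denotes the component in shell $j$. Put $\ell_j=\sqrt{N_jt_j}$.

**Step 1: the model.** On shell $j$, take the trilinear form $T_j$ of Lemma B.2 and put $p_j(x)=T_j(x,x,x)/6$. Fix a smooth function $\chi$ that equals 1 on $[0,1]$ and 0 on $[4,\infty)$, and let $f_j(x)=\chi(\|x\|^2)p_j(x)$.

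Each derivative of $f_j$ is bounded in operator norm, uniformly in $j$. Let $K_0\ge1$ bound the second and third derivatives. For a constant $\Lambda\ge1$, chosen in Step 3, set
$$a_j=\frac{\omega(\ell_j)}{2K_0},\qquad\rho_j=\Lambda\ell_j,\qquad w_j(x)=a_j\rho_j^2\,f_j(x/\rho_j). \tag{8}$$
Then $\nabla w_j(0)=0$ and $\|\nabla^2w_j\|_{\rm op}\le\frac12$. By concavity of $\omega$,
$$\|\nabla^2w_j(x)-\nabla^2w_j(x')\|_{\rm op}\le\omega(\ell_j)\min\{1,\|x-x'\|/\ell_j\}\le\omega(\|x-x'\|).$$

Let the noise have independent shell components $\varepsilon_j$, with densities proportional to $e^{-v_j}$, where
$$v_j(x)=\tfrac12\langle x,Q^{-1}x\rangle+w_j(x)/t_j .$$
We have $\nabla v_j(0)=0$ and $\nabla^2v_j\succeq I/(2t_j)$. Integration by parts gives $\mathbb E\|\varepsilon_j\|^2\le2\ell_j^2$. Since $\sum_j\ell_j^2\le4\operatorname{tr}Q$, the noise lies in $\mathcal H$.

The model $X=\theta+\varepsilon$ satisfies (1) with
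$$s(x,\theta)=\theta-x-\sum_j(Q/t_j)\nabla w_j(x_j-\theta_j).$$
The derivative of $s$ in $\theta$ is block diagonal, with blocks $I+(Q/t_j)\nabla^2w_j$. On shell $j$ we have $\|Q/t_j\|_{\rm op}\le1$. So the model belongs to $\mathcal M(\frac12,\frac32,\omega)$. By Proposition 3.1, $\Pi_n$ is the product of the ordinary posteriors on the shells.

**Step 2: good shells.** Let $\varepsilon^{(i)}=X_i-\theta^*$ and $\bar\varepsilon_j=n^{-1}\sum_i\|\varepsilon^{(i)}_j\|$. Call shell $j$ *good* if $\bar\varepsilon_j\le60\ell_j$ and $\|\theta_j^*\|\le\ell_j$.

The events $\{\bar\varepsilon_j\le60\ell_j\}$ are independent. By Markov's inequality, each fails with probability less than $1/40$. Since $\|\theta^*_j\|^2\le t_j\|\theta_j^*\|^2_{\mathcal H_Q}$, the second condition holds for all $j$ if $\|\theta^*\|_{\mathcal H_Q}\le1$. It holds for all but finitely many $j$ if $\theta^*\in\mathcal H_Q$.

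Fix a good shell and drop the subscript $j$. Let $\bar\theta$ be the posterior mean and $\hat\theta$ the mode on this shell. Strong monotonicity and (4), applied on the shell, give
$$\|\hat\theta-\theta^*\|\le2\|B(\theta^*)\|\le2\|\theta^*\|+3\bar\varepsilon,\qquad\|\bar\theta-\hat\theta\|\le\sqrt2\,\ell.$$
Consequently, the residuals $z_i=X_i-\bar\theta$ satisfy
$$\frac1n\sum_i\|z_i\|\le244\,\ell. \tag{9}$$

**Step 3: the posterior on a good shell is skewed.** In Steps 3 and 4, expectations are conditional on the data. Write $\theta=\bar\theta-\sqrt{t/n}\,y$. Under the posterior, $y$ is centred and has density proportional to $e^{-u}$, where
$$\nabla^2u(y)=\Big(1+\frac1n\Big)tQ^{-1}+\frac1n\sum_i\nabla^2w\big(z_i+\sqrt{t/n}\,y\big).$$
Thus $\frac12I\preceq\nabla^2u\preceq9I$. Applying (12) successively to the coordinates, to $\|y\|^2$ and to $\|y\|^3$ gives $\mathbb E\|y\|^{2k}\lesssim N^k$ for $k\le3$.

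Put
$$\eta=\frac a\rho\sqrt{\frac tn},\qquad H_0=\nabla^2u(0),\qquad q(y)=\nabla p(y)=\tfrac12T(y,y,\cdot).$$
On the ball of radius $\rho$ we have $\nabla^3w=(a/\rho)T$. Everywhere, $\|\nabla^3w-(a/\rho)T\|_{\rm op}\le2K_0a/\rho$. Taylor's formula therefore gives
$$\nabla u(y)=\nabla u(0)+H_0y+\eta\big(q(y)+\xi(y)\big), \tag{10}$$
where
$$\|\xi(y)\|\le K_0\|y\|^2\cdot\frac1n\sum_i\mathbf 1\big\{\|z_i\|+\sqrt{t/n}\,\|y\|>\rho\big\}\le\frac{K_0}{\Lambda}\|y\|^2\Big(244+\frac{\|y\|}{\sqrt N}\Big).$$
The last inequality uses $\mathbf 1\{z>\rho\}\le z/\rho$, the bound $\rho\ge\Lambda\ell$, and (9). Hence $\|\xi\|_{L^2}\lesssim N/\Lambda$.

Let $\tilde q=q-\mathbb Eq$ and $\sigma_q^2=\mathbb E\|\tilde q\|^2$. Apply Lemma B.3 to each coordinate of $q$. With Lemma B.2, this gives
$$\sigma_q^2\ge\|T\|_F^2/162\gtrsim N^2 .$$
None of these constants depends on $\Lambda$. We can therefore fix a universal $\Lambda$ for which $\|\xi\|_{L^2}\le\sigma_q/36$.

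The divergence of $H_0^{-1}\tilde q$ is a linear function of $y$, and $y$ is centred. Integration by parts gives $\mathbb E\langle H_0^{-1}\tilde q,\nabla u\rangle=0$. Substitute (10), and use $\mathbb E\tilde q=0$ and $\mathbb E\langle\tilde q,y\rangle=3\,\mathbb Ep(y)$. We obtain
$$-3\,\mathbb Ep(y)=\eta\,\mathbb E\langle H_0^{-1}\tilde q,\tilde q+\xi\rangle\ge\eta\Big(\frac{\sigma_q^2}9-2\sigma_q\|\xi\|_{L^2}\Big)\ge\frac{\eta\,\sigma_q^2}{18}\gtrsim\eta N^2. \tag{11}$$

**Step 4: a statistic with mean zero under every Gaussian.** Let $\theta,\theta',\theta''$ be independent posterior draws, and put
$$Y_j=-\sqrt{n/t_j}\,(\theta+\theta'-2\theta'')_j=y_j+y_j'-2y_j''.$$
Because the three summands are independent and centred, $\mathbb Ep_j(Y_j)=-6\,\mathbb Ep_j(y_j)$. On a good shell, this is $\gtrsim\eta_jN_j^2$ by (11). By (12),
$$\operatorname{Var}p_j(Y_j)\lesssim\mathbb E\|Y_j\|^4\lesssim N_j^2.$$

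For a finite set $\mathcal J$ of good shells, define
$$G=\sum_{j\in\mathcal J}\eta_j\,p_j(Y_j),\qquad\Sigma=\sum_{j\in\mathcal J}\eta_j^2N_j^2,$$
and assume $\Sigma>0$. The shells are independent. So under $\pi:=\Pi_n^{\otimes3}$, the statistic $G$ has mean $\bar g\gtrsim\Sigma$ and variance at most $\sigma^2:=K\Sigma$, for a universal $K$.

Now let $\nu$ be any Gaussian measure on $\mathcal H$, and put $\pi'=\nu^{\otimes3}$. Under $\pi'$, the vector $\theta+\theta'-2\theta''$ is a centred Gaussian, and $G$ is a cubic form in it. Hence $\mathbb E_{\pi'}G=0$, and
$$V:=\|G-\bar g\|_{L^2(\pi')}\ge\bar g.$$
Apply Chebyshev's inequality under $\pi$, and the Carbery–Wright inequality (15) under $\pi'$, to the event $\{|G-\bar g|\le\lambda\sigma\}$. For every $\lambda>0$,
$$1-\mathrm{TV}(\pi,\pi')\le\lambda^{-2}+K_1(\lambda\sigma/V)^{1/3}. \tag{$*$}$$

If $\mathrm{TV}(\pi,\pi')\le\frac12$, taking $\lambda=2$ shows that $V\lesssim\sigma$. By Cauchy–Schwarz,
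$$\bar g=\Big|\int(G-\bar g)\,d(\pi-\pi')\Big|\le d_H(\pi,\pi')\sqrt{2(\sigma^2+V^2)}\lesssim d_H(\pi,\pi')\,\sigma .$$
If instead $\mathrm{TV}(\pi,\pi')>\frac12$, then $d_H(\pi,\pi')>\frac12$. Since $d_H^2(\pi,\pi')\le3\,d_H^2(\Pi_n,\nu)$, both cases give
$$d_H^2(\Pi_n,\nu)\gtrsim\min\{1,\Sigma\}. \tag{$**$}$$

Suppose next that $\Sigma$ can be made arbitrarily large by enlarging $\mathcal J$. Then $\sigma/V\lesssim\Sigma^{-1/2}\to0$, and $(*)$ gives $\mathrm{TV}(\pi,\pi')=1$. Hellinger affinity is multiplicative, so $\Pi_n\perp\nu$. The set of good shells does not depend on $\nu$. These conclusions therefore hold simultaneously for all Gaussian $\nu$.

**Step 5: summing over the shells.** By (8),
$$\eta_j^2N_j^2=\frac{N_j\,\phi(N_jt_j)}{4K_0^2\Lambda^2\,n}.$$
By Lemma A.2, the sum of these weights over all shells is of order $\mathcal E(Q)/n$.

Suppose that $\mathcal E(Q)<\infty$ and $\|\theta^*\|_{\mathcal H_Q}\le1$. Apply Markov's inequality to the total weight of the shells that are not good. With probability at least $0.95$, the good shells carry at least half of the total weight. Choose a finite set $\mathcal J$ carrying at least a quarter. Then $(**)$ proves part 1 in this case.

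Suppose that $\mathcal E(Q)=\infty$ and $\theta^*\in\mathcal H_Q$. Discard the finitely many shells with $\|\theta_j^*\|>\ell_j$, and apply the same argument to partial sums. The good shells have infinite total weight with probability at least $0.95$. This is a tail event of independent variables, so its probability is 1. Step 4 and a countable intersection over $n$ prove part 2, and with it the remaining case of part 1.

**Step 6: infinitely smooth scores.** Replace the choices in (8) by $a_j=1/(2K_0)$ and $\rho_j=\Lambda\sup_i\ell_i<\infty$. Each derivative of $w_j$ of order at least two is then bounded uniformly in $j$. Since $s$ acts blockwise, each of its derivatives in $\theta$ is bounded.

Steps 2–4 used only $\|\nabla^2w_j\|_{\rm op}\le\frac12$ and $\rho_j\ge\Lambda\ell_j$, so they still apply. The weights $\eta_j^2N_j^2$ are now a fixed positive multiple of $N_j^2t_j/n$. By Lemma A.2 with $\phi(z)=z$, their sum diverges exactly when $\sum_kk\mu_k=\infty$. The argument of Step 5 completes the proof. ∎

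## Appendix B: Technical results about log-concave and Gaussian measures

**Theorem B.1 (Standard inequalities).** *Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U\in C^2$ and $\nabla^2U\succeq mC^{-1}$. Then [3]*
$$\operatorname{Var}_\pi f\le\frac1m\,\mathbb E_\pi\|C^{1/2}\nabla f\|^2, \tag{12}$$
$$D_{KL}(\nu\|\pi)\le\frac1{2m}\,\mathbb E_\nu\Big\|C^{1/2}\nabla\log\frac{d\nu}{d\pi}\Big\|^2, \tag{13}$$
$$\min_{Y\sim\pi,\ Z\sim\nu}\mathbb E\|C^{-1/2}(Y-Z)\|^2\le\frac2m\,D_{KL}(\nu\|\pi). \tag{14}$$
*If $g$ is a polynomial of degree at most three in a Gaussian vector and $\|g\|_{L^2}>0$, then [5], for a universal $K_1$ and all $\delta>0$,*
$$\mathbb P\big(|g|\le\delta\|g\|_{L^2}\big)\le K_1\delta^{1/3}. \tag{15}$$

**Lemma B.2.** *For every $N\ge1$, there is a symmetric trilinear form $T$ on $\mathbb R^N$ with*
$$|T(x,y,z)|\le\|x\|\|y\|\|z\|\qquad\text{and}\qquad\|T\|_F^2:=\sum_{i,j,k}T_{ijk}^2=N^2/484.$$

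*Proof.* Choose independent uniform signs $T'_{ijk}$ for $i\le j\le k$, and extend them by symmetry. For unit vectors $x,y,z$, the quantity $T'(x,y,z)$ is a Rademacher sum whose squared coefficients add up to at most 6. Hoeffding's inequality gives
$$\mathbb P\big(|T'(x,y,z)|>11\sqrt N\big)\le2e^{-121N/12}.$$
The unit sphere has a $\frac16$-net with at most $13^N$ points, and $2\cdot13^{3N}e^{-121N/12}<1$. So some choice of signs is bounded by $11\sqrt N$ on all triples from the net. It is then bounded by $22\sqrt N$ on all unit vectors. Take $T=T'/(22\sqrt N)$. ∎

**Lemma B.3.** *Let $y$ have density proportional to $e^{-u}$, where $u$ is smooth, has bounded third derivatives, and satisfies $\frac12I\preceq\nabla^2u\preceq9I$. For every symmetric matrix $A$,*
$$\operatorname{Var}\big(\tfrac12\langle y,Ay\rangle\big)\ge\|A\|_F^2/162 .$$

*Proof.* Put $v=A\nabla u$ and $\delta=\langle v,\nabla u\rangle-\operatorname{div}v$. Integration by parts gives $\mathbb E\delta=0$ and
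$$\mathbb E\big[\tfrac12\langle y,Ay\rangle\,\delta\big]=\mathbb E\langle Ay,A\nabla u\rangle=\|A\|_F^2 .$$
Integrating by parts twice gives
$$\mathbb E\delta^2=\mathbb E\langle v,\nabla^2u\,v\rangle+\mathbb E\operatorname{tr}\big[(A\nabla^2u)^2\big].$$
Since $\mathbb E[\nabla u\nabla u^\top]=\mathbb E\nabla^2u\preceq9I$, each of the two terms is at most $81\|A\|_F^2$. The claim follows from Cauchy–Schwarz. ∎
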